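# A Short Primal Proof of the Optimal Rates for Convex Nested Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lan proved that a convex nested composition of smooth, structured non-smooth and general non-smooth layers can be minimized with $\mathcal O(1/\epsilon^2)$ stochastic oracle calls. They also proved that $\mathcal O(1/\epsilon)$ calls suffice when the problem is strongly convex and the outer layers are smooth. Their argument dualizes every layer and uses a separate primal-dual analysis for each layer type. We derive these rates, including the accelerated lower-order terms, from one identity for the ordinary Lagrangian and one telescoping inequality. For smooth outer layers, the proof is the usual analysis of the accelerated gradient method, with the Lagrangian in place of the objective. The other cases reduce to this one by smoothing and by an exact penalty. A two-point argument extends the matching lower bound to arbitrary algorithms.

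## 1 Introduction

### 1.1 Motivation

Nested stochastic composite optimization (NSCO) is the problem

$$\min_{x\in X}\ \{f(x):=F(x)+u(x)\},\qquad F:=f_1\circ f_2\circ\cdots\circ f_k, \tag{1.1}$$

where each layer is observed through noisy values and subgradients. Passing a noisy value through a nonlinear layer creates bias, so the chain rule gives no unbiased subgradient of $F$. Early methods [11, 12] controlled the bias by tracking the inner values on faster time scales. They needed smooth outer layers and did not reach the one-layer rates.

Zhang and Lan [14] closed this gap for compositions of convex monotone layers. Their main theorem (Theorem 8 of the arXiv version, whose numbering we follow) covers any mixture of three layer types. Its all-smooth case is their Theorem 7.

Their proof writes each layer through its Fenchel conjugate, with a matrix-valued dual variable, and splits a primal-dual gap into one piece per variable. Smooth layers require Bregman distances of the conjugates and a strong convexity lemma for vector-valued conjugates. Structured layers require a different dual step. General non-smooth layers require a tri-conjugate reformulation and a second algorithm, nSSD. The mixed multi-layer case is then asserted to follow by generalizing these analyses. The later treatments known to us [9, 13, 15] concern two-layer models and keep the conjugates and the gap function. This suggests a question.

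> Can the optimal rates for all layer types be obtained from a single primal estimate?

### 1.2 Our Contributions

We show that they can. Table 1 summarizes the route.

**Table 1: Oracle complexities and their proofs**

| Outer layers | Convex | Strongly convex | Tool in [14] | Tool here |
|---|---|---|---|---|
| Smooth | $\mathcal O(1/\epsilon^2)$ | $\mathcal O(1/\epsilon)$ | conjugate Bregman steps | one primal recursion |
| Structured | $\mathcal O(1/\epsilon^2)$ | $\Theta(1/\epsilon^2)$ | Euclidean dual steps | reduction to row 1 |
| General | $\mathcal O(1/\epsilon^2)$ | $\Theta(1/\epsilon^2)$ | tri-conjugates, nSSD | reduction to row 2 |

First, we analyze the stochastic sequential dual (SSD) method of [14] without conjugates or dual iterates. The potential is the Lagrangian of the constraints "the input of layer $i$ equals the output of layer $i+1$".

Second, we show that non-smooth outer layers need no further convergence analysis. We prove the main theorem of [14] as a statement about oracle complexity, with the same oracles, by running SSD on a modified problem. We make no claim about the iterates of nSSD. Subsection 3.1 compares the bounds term by term.

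Third, we prove the $\Omega(1/\epsilon^2)$ lower bound without the linear-span restriction imposed in [14].

Most of the ingredients have precedents.

- From [14] we take the SSD method with its resampling, and the fact that composed tangents minorize $F$. We also take the comparison with a noise-free step, the use of the multipliers at $x^*$ under strong convexity, and the rare-event noise in the lower bound.
- The telescoping argument follows the one-layer proofs of Tseng [8] and Lan [5]. Related one-function estimates appear in [10] and [1, §6.3].
- Smoothing is due to Nesterov [6]; see [7] for a stochastic version.
- Exact penalties are classical. Lifting an inner value to a constrained variable underlies the tri-conjugate of [14], and Jia, Lan and Zhang [3] use it for semideviation risk.

What we add is the observation that one Lagrangian serves as the potential for all layers at once and also supplies the penalty.

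Section 2 treats smooth outer layers, Section 3 treats the general problem, and Section 4 concludes. The Appendix contains a variance computation and the proof of the lower bound.

### 1.3 Notations & Assumptions

- Norms are Euclidean or operator norms, and subgradients are row vectors. A subscript $i{:}j$ denotes a composition or product over $i,\dots,j$, and $i{:}$ means $i{:}k$. Empty compositions and products are identities.

- $X$ is compact and convex, with diameter at most $D>0$. The function $u:X\to\mathbb R$ is closed and $\alpha$-strongly convex, where $\alpha\ge0$, and its prox-mapping over $X$ is computable. We fix a minimizer $x^*$ of (1.1).

- Each $f_i:\mathbb R^{n_i}\to\mathbb R^{n_{i-1}}$ has convex components $f_{ij}$, and $n_0=1$. A *tangent* of $f_i$ at $y$ is a map $\ell_i(z)=f_i(y)+J_i(z-y)$, where row $j$ of $J_i$ is a subgradient of $f_{ij}$ at $y$. The set of all such matrices $J_i$ is $\Pi_i$. For $i=k$, only points of $X$ are considered.

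- A layer is *smooth* ($i\in\mathfrak S$) if its Jacobian is $L_i$-Lipschitz.

- A layer is *structured* ($i\in\mathfrak P$) if it is known exactly as $f_{ij}(y)=\max_{\pi\in\Pi_{ij}}\{\pi y-f_{ij}^*(\pi)\}$, with $\Pi_{ij}=\operatorname{dom}f^*_{ij}$, and the values and Euclidean prox-mappings of $f_{ij}^*$ are computable. For such a layer we take $\Pi_i=\prod_j\Pi_{ij}$. The remaining layers are *general non-smooth* ($i\in\mathfrak N$).

- We have $\|\pi\|\le M_i$ on $\Pi_i$, where $M_i>0$. Hence $f_i$ is $M_i$-Lipschitz.

- A query to layer $i$ at $y$ returns unbiased estimates of $f_i(y)$ and of a subgradient matrix $f_i'(y)$. Different queries use independent randomness, and
$$\mathbb E\|f_i'(y,\xi)-f_i'(y)\|^2\le\sigma_i^2,\qquad \mathbb E\|f_i(y,\xi)-f_i(y)\|^2\le\sigma_i^2M_{i+1:}^2D^2 .$$
For structured layers, $\sigma_i=0$.

- The method knows these constants, the type of each layer, and which components are affine.

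The last hypothesis is a componentwise form of the compositional convexity imposed in [14, §4.2], and is implied by it.

**Assumption 1.** If $f_{ij}$ is not affine, then entry $j$ of $\pi_1\cdots\pi_{i-1}$ is non-negative for all $\pi_1\in\Pi_1,\dots,\pi_{i-1}\in\Pi_{i-1}$.

*Normalization.* Replace $f_i(y)$ by $f_i(M_{i+1:}y)/M_{i:}$ and $u$ by $u/M_{1:}$. This divides $f$ and $\alpha$ by $M_{1:}$. It turns $(M_i,L_i,\sigma_i)$ into $(1,\ L_iM_{i+1:}^2/M_{i:},\ \sigma_i/M_i)$. Algorithm 1 below produces the same $x^t$ once $\eta_t$ is also divided by $M_{1:}$. We state results for general $M_i$, but **all proofs and reductions take $M_i=1$**.

## 2 Problems with Smooth Outer Layers

In this section $f_1,\dots,f_{k-1}$ are smooth. We set $\nu=0$ if $f_k$ is smooth. Otherwise we set $\nu=1$ and $L_k=0$. Subsection 2.1 describes the method, Subsection 2.2 states its rates, and Subsection 2.3 proves them.

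### 2.1 The SSD Method

We begin with the Lagrangian. Nothing up to the end of Lemma 1 uses smoothness. For points $a=(a_1,\dots,a_k)$ with $a_k\in X$, and row vectors $\lambda=(\lambda_0,\dots,\lambda_{k-1})$ with $\lambda_0=1$, let

$$\mathcal L(a;\lambda):=f_1(a_1)+\sum_{i=1}^{k-1}\lambda_i\,[f_{i+1}(a_{i+1})-a_i]. \tag{2.1}$$

The *forward pass* of $x$ is the point $a(x)$ given by $a_i(x):=f_{i+1:}(x)$. It satisfies $\mathcal L(a(x);\lambda)=F(x)$ for every $\lambda$.

Tangents $\ell_1,\dots,\ell_k$ at arbitrary points generate multipliers $\lambda_i=J_1\cdots J_i$, which we call *admissible*. By Assumption 1,

$$\lambda_{i-1}(f_i-\ell_i)\ge0\quad\text{for every admissible }\lambda\text{ and every tangent }\ell_i\text{ of }f_i. \tag{2.2}$$

Here $\ell_i$ need not be one of the tangents that generate $\lambda$.

**Lemma 1.** If the tangents $\ell_1,\dots,\ell_k$ generate $\lambda$, then for every $a$,

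$$\mathcal L(a;\lambda)-\ell_{1:}(a_k)=\sum_{i=1}^k\lambda_{i-1}\,[f_i(a_i)-\ell_i(a_i)]\ \ge\ 0. \tag{2.3}$$

In particular:

a) $\ell_{1:}(x)\le F(x)$ for all $x\in X$.

b) If the tangents are taken at the forward pass of $a_k$, then $F(a_k)\le\mathcal L(a;\lambda)$.

*Proof.* Replace every $f_i$ by $\ell_i$ in (2.1). For $i<k$, the coefficient of $a_i$ becomes $\lambda_{i-1}J_i-\lambda_i=0$. We may therefore evaluate the new expression at $a_i=\ell_{i+1:}(a_k)$, where it equals $\ell_{1:}(a_k)$. This proves the identity, and (2.2) gives its sign. For a), take $a=a(x)$. For b), note that $\ell_{1:}(a_k)=F(a_k)$. ∎

The method maintains a point $y_i^t$ for each layer. Let $\ell_i^t$ be the tangent at $y_i^t$ with slope $J_i^t=f_i'(y_i^t)$. One query gives a sample $f_i'(y_i^t,\xi)$ of $J_i^t$, and a sample $z\mapsto f_i(y_i^t,\xi)+f_i'(y_i^t,\xi)(z-y_i^t)$ of $\ell_i^t$. A hat over a composition or product means that every factor is replaced by a sample, drawn anew at each occurrence.

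Put $W_t:=t(t+1)/2$ and $\Delta^t:=x^t-x^{t-1}$. Terms with coefficient $W_{t-1}$ or $t-1$ are absent when $t=1$.

**Algorithm 1 (SSD).** Given $x^0\in X$, do the following for $t=1,\dots,N$.

1. For $i=k,\dots,1$, define $y_i^t$ by
$$W_t\,y_i^t=W_{t-1}\,y_i^{t-1}+t\,\hat\ell^{\,t}_{i+1:}(x^{t-1})+(t-1)\,\hat J^{\,t-1}_{i+1:}\Delta^{t-1}. \tag{2.4}$$
2. Set $x^t=\arg\min_{x\in X}\ \hat J^{\,t}_{1:}\,x+u(x)+\frac{\eta_t}{2}\|x-x^{t-1}\|^2$.

Return $\bar x^N=\sum_{t\le N}t\,x^t/W_N$.

This is Algorithm 3 of [14] with the weights of their Theorem 7, except that momentum samples are not shared between layers. An iteration makes at most $k^2$ queries. The innermost layer is queried only in $X$, because $W_ty_k^t=\sum_{s<t}s\,x^s+t\,x^{t-1}$.

Let $t\delta_i^t$ be the right side of (2.4) minus the same expression without hats, so that $\delta_k^t=0$. Let $\delta_x^t:=\hat J_{1:}^{\,t}-J_{1:}^t$. The factors are affine and sampled independently. Hence each of these errors has mean zero given everything drawn before its samples. Let $\tilde\sigma_i$ and $\tilde\sigma_x$ be constants such that

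$$\mathbb E\|\delta_i^t\|^2\le\tilde\sigma_i^2,\qquad \mathbb E\|\delta_x^t\|^2\le\tilde\sigma_x^2\qquad\text{for all }t. \tag{2.5}$$

The next lemma, proved in the Appendix, gives values that depend neither on the stepsizes nor on the $L_i$.

**Lemma 2.** The bounds (2.5) hold with

$$\tilde\sigma_x^2=\prod_{j=1}^k(M_j^2+\sigma_j^2)-M_{1:}^2,\qquad \tilde\sigma_i^2=17D^2\sum_{j>i}9^{k-j}M_{i+1:j-1}^2\,\sigma_j^2\prod_{l>j}(M_l^2+\sigma_l^2). \tag{2.6}$$

### 2.2 Convergence Results

Define

$$\tilde L:=\sum_{i\le k}M_{1:i-1}L_iM_{i+1:}^2,\qquad S:=\sum_{i<k}M_{1:i-1}L_i\tilde\sigma_i^2,\qquad G:=\tilde\sigma_x+\nu M_{1:}.$$

Let $\tilde L_o$ be the sum defining $\tilde L$, restricted to $i<k$.

**Theorem 1.** Suppose that $f_1,\dots,f_{k-1}$ are smooth and that (2.5) holds. Then Algorithm 1 has the following guarantees for every $N\ge1$.

a) With $\eta_t=2\tilde L/t+G\sqrt t/D$,
$$\mathbb E[f(\bar x^N)-f(x^*)]\le\frac{2\tilde L\|x^0-x^*\|^2}{N^2}+\frac{4S}{N}+\frac{5GD+3\sum_{i<k}M_{1:i}\tilde\sigma_i}{\sqrt N}.$$

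b) Let $\alpha>0$ and $\eta_t=2\tilde L/t+\alpha(t-1)/2$. If $\nu=1$, start from $x^0=\arg\min_Xu$. Then
$$\mathbb E[f(\bar x^N)-f(x^*)]\le\Big(1+\frac{\tilde L_o}{\alpha}\Big)B_N,\qquad \mathbb E\|x^N-x^*\|^2\le\frac{2B_N}{\alpha},$$
where
$$B_N:=\frac{2\tilde L\|x^0-x^*\|^2}{N^2}+\frac{4S}{N}+\frac{16G^2}{\alpha N}.$$

We add three comments. First, for $\nu=0$ these are the rates of [14, Theorem 7] up to absolute constants, without the factor $\log(N+1)$ in its strongly convex bound. The estimate of $\tilde\sigma_x^2$ printed there omits products such as $\sigma_i^2\sigma_j^2$. They are needed, since scalar linear layers attain the first formula of (2.6).

Second, the orders $1/\sqrt N$ and $1/N$ also hold with the untuned stepsizes $\eta_t=\sqrt t$ and $\eta_t=\alpha(t-1)/2$. In the proof below, one then has $\beta_t\ge\eta_t/2$ after an index independent of $N$, and the earlier terms add $\mathcal O(1/N^2)$.

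Third, the smoothness constants in a) multiply only $1/N^2$ and $1/N$. This is why smoothing will cost nothing in the rate.

### 2.3 Convergence Proofs

Both parts of the theorem come from one estimate. With $\gamma_t:=t/W_t=2/(t+1)$, define

$$a_i^t:=y_i^t+\gamma_tJ_{i+1:}^t\Delta^t\quad(i\le k),\qquad \bar J_i^t:=\nabla f_i(y_i^t-\gamma_t\delta_i^t)\quad(i<k).$$

The matrix $\bar J_i^t$ is the Jacobian that a noise-free step would have produced. It is determined before the samples in $\delta_i^t$ are drawn. Hence $\sum_tt\delta_i^t$ and $\sum_tt\bar J_i^t\delta_i^t$ are sums of martingale differences, with second moments at most $\tilde\sigma_i^2\sum_{t\le N}t^2\le2\tilde\sigma_i^2W_N^2/N$. Consider the linear form

$$Z(\lambda):=\frac1{W_N}\sum_{i<k}\sum_{t\le N}t\,(\lambda_{i-1}\bar J_i^t-\lambda_i)\,\delta_i^t .$$

It has mean zero when $\lambda$ is deterministic. For any random $\lambda$, the Cauchy–Schwarz inequality gives

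$$\mathbb E Z(\lambda)\le\frac{3\sum_{i<k}\tilde\sigma_i}{\sqrt N}\ \max_i\,(\mathbb E\|\lambda_i\|^2)^{1/2}. \tag{2.7}$$

**Proposition 1.** Let $\eta_t\ge0$ and $\eta_t+\alpha>0$. Put $\beta_t:=\eta_t-2\tilde L/(t+1)$ and $d_t:=\|x^t-x^*\|^2$. Every admissible $\lambda$, even one that depends on the whole run, satisfies

$$\mathbb E[\mathcal L(a^N;\lambda)+u(\bar x^N)-f(x^*)]\le\mathbb EZ(\lambda)+\frac{4S}{N}+\frac1{W_N}\sum_{t\le N}t\,\mathbb E\Big[\frac{\eta_t}2d_{t-1}-\frac{\eta_t+\alpha}2d_t+e_t\Big], \tag{2.8}$$

where
$$e_t:=\frac{\tilde\sigma_x^2}{\eta_t+\alpha}+2\nu\|\Delta^t\|-\frac{\beta_t}2\|\Delta^t\|^2 .$$
Moreover, $a_k^N=\bar x^N$.

*Proof.* The map $\ell_{i+1:}^t$ is affine with slope $J_{i+1:}^t$, so (2.4) can be rewritten as

$$W_ta_i^t=W_{t-1}a_i^{t-1}+t\,[\ell_{i+1:}^t(x^t)+\delta_i^t]. \tag{2.9}$$

Thus $a_i^t$ is a running average, and $a_k^t=\bar x^t$. Since $W_t=W_{t-1}+t$, applying the affine map $\ell_i^t$ gives

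$$W_t\,\ell_i^t(a_i^t)=W_{t-1}\,\ell_i^t(a_i^{t-1})+t\,[\ell_{i:}^t(x^t)+J_i^t\delta_i^t].$$

Multiply this by $\lambda_{i-1}$, and replace $\ell_i^t(a_i^t)$ and $\ell_i^t(a_i^{t-1})$ by $f_i(a_i^t)$ and $f_i(a_i^{t-1})$. By (2.2), the right side does not decrease. Because $\|a_i^t-y_i^t\|\le\gamma_t\|\Delta^t\|$, the left side increases by at most

- $W_t\frac{L_i}2\gamma_t^2\|\Delta^t\|^2=\frac{tL_i}{t+1}\|\Delta^t\|^2$ for a smooth layer;
- $2W_t\gamma_t\|\Delta^t\|=2t\|\Delta^t\|$ for a non-smooth $f_k$.

Sum over $i$, and subtract $\lambda_i$ times (2.9) for each $i<k$. The terms $\lambda_i\ell_{i+1:}^t(x^t)$ with $i\ge1$ cancel, leaving

$$W_t\mathcal L(a^t;\lambda)-W_{t-1}\mathcal L(a^{t-1};\lambda)\le t\Big[\ell_{1:}^t(x^t)+\frac{\tilde L\|\Delta^t\|^2}{t+1}+2\nu\|\Delta^t\|+\sum_{i<k}(\lambda_{i-1}J_i^t-\lambda_i)\delta_i^t\Big]. \tag{2.10}$$

Replacing $J_i^t$ by $\bar J_i^t$ in the last sum costs at most $t\gamma_t\sum_{i<k}L_i\|\delta_i^t\|^2$. The mean of this cost is at most $2S$.

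It remains to bound $\ell_{1:}^t(x^t)$. The objective in step 2 is $(\eta_t+\alpha)$-strongly convex, and $\ell_{1:}^t(x^*)\le F(x^*)$ by Lemma 1a). Therefore

$$\ell_{1:}^t(x^t)+u(x^t)-f(x^*)\le\frac{\eta_t}2d_{t-1}-\frac{\eta_t+\alpha}2d_t-\frac{\eta_t}2\|\Delta^t\|^2+\delta_x^t(x^*-x^t). \tag{2.11}$$

Let $\check x^t$ be the result of step 2 with $J_{1:}^t$ in place of $\hat J_{1:}^{\,t}$. By strong convexity, the minimizer is a $1/(\eta_t+\alpha)$-Lipschitz function of the linear term. Since $\mathbb E[\delta_x^t(x^*-\check x^t)]=0$, we obtain
$$\mathbb E[\delta_x^t(x^*-x^t)]=\mathbb E[\delta_x^t(\check x^t-x^t)]\le\frac{\tilde\sigma_x^2}{\eta_t+\alpha}.$$

Insert (2.11) into (2.10), sum over $t$, and use $W_Nu(\bar x^N)\le\sum_tt\,u(x^t)$. Taking expectations and dividing by $W_N\ge N^2/2$ gives (2.8). ∎

**Proof of Theorem 1a).** If $\tilde L=G=0$, then $F$ is affine, its slope is known exactly, and every $x^t$ is optimal. Otherwise $\eta_t>0$.

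Let $\lambda$ be generated at the forward pass of $\bar x^N$. By Lemma 1b), the left side of (2.8) is at least $\mathbb E[f(\bar x^N)-f(x^*)]$. By (2.7), $\mathbb EZ(\lambda)\le3\sum_{i<k}\tilde\sigma_i/\sqrt N$.

Since $d_t\le D^2$, summation by parts gives
$$\sum_{t\le N}\frac{t\eta_t}2(d_{t-1}-d_t)\le\tilde Ld_0+\tfrac12GDN^{3/2}.$$
Since $\eta_t\ge\beta_t\ge G\sqrt t/D$, we also have $e_t\le(\tilde\sigma_x^2+2\nu)/\beta_t\le2GD/\sqrt t$. Hence $\sum_tte_t\le2GDN^{3/2}$. Substituting these bounds into (2.8) proves the claim. ∎

**Proof of Theorem 1b).** Take tangents $\ell_1^*,\dots,\ell_{k-1}^*$ at the forward pass of $x^*$. They generate a deterministic $\lambda^*$, so $\mathbb EZ(\lambda^*)=0$. Define
$$H(x):=\ell_{1:k-1}^*(f_k(x))+u(x)-f(x^*).$$
By Assumption 1, $H$ is $\alpha$-strongly convex. Also $H(x^*)=0$.

Apply (2.3) with these tangents and a tangent of $f_k$ at $a_k$. For $a=a^N$, it shows that the left side of (2.8) is at least $\mathbb EH(\bar x^N)$. For $a=a(x)$, it shows that

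$$0\le f(x)-f(x^*)-H(x)\le\tfrac12\tilde L_o\|x-x^*\|^2. \tag{2.12}$$

In particular $H(x)\ge-\frac12\tilde L_o\|x-x^*\|^2$. All directional derivatives of $H$ at $x^*$ along $X$ are therefore non-negative, and strong convexity gives $H(x)\ge\frac\alpha2\|x-x^*\|^2$. With (2.12), this yields
$$f(x)-f(x^*)\le(1+\tilde L_o/\alpha)H(x).$$
Both claims thus follow from $\mathbb E[H(\bar x^N)+\frac\alpha2d_N]\le B_N$, which we now read off from (2.8).

The distance terms telescope, because
$$t\Big[\frac{\eta_t}2d_{t-1}-\frac{\eta_t+\alpha}2d_t\Big]=\tilde L(d_{t-1}-d_t)+\frac\alpha2(W_{t-1}d_{t-1}-W_td_t).$$
So it suffices to show $t\,\mathbb Ee_t\le8G^2/\alpha$. For $t\ge2$, we have $\beta_t\ge\alpha(t-1)/2$, and hence $te_t\le(2\tilde\sigma_x^2+8\nu)/\alpha\le8G^2/\alpha$.

For $t=1$, we have $e_1\le\tilde\sigma_x^2/\alpha+2\nu\|\Delta^1\|$, which settles the case $\nu=0$. If $\nu=1$, then $x^0$ solves step 2 with a zero linear term. Thus $\mathbb E\|\Delta^1\|\le\mathbb E\|\hat J_{1:}^{\,1}\|/\alpha\le G/\alpha$. Since $G\ge1$ in this case, $\mathbb Ee_1\le3G^2/\alpha$. ∎

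**Remark.** After their Theorem 2, Zhang and Lan ask whether the factor $1/\alpha^2$ in the objective bound can be improved. Proposition 1 shows that it can.

Keep the setting of b), let $g:=\mathbb E[f(\bar x^N)-f(x^*)]$, and use the multipliers $\lambda$ from the proof of a). Then $g\le B_N+\mathbb EZ(\lambda-\lambda^*)$. We have $\|\lambda_i-\lambda_i^*\|\le\tilde L_o\|\bar x^N-x^*\|$ and $\mathbb E\|\bar x^N-x^*\|^2\le2g/\alpha$. Hence (2.7) and Young's inequality give, in normalized units,
$$g\le2B_N+\frac{18\tilde L_o^2\big(\sum_{i<k}\tilde\sigma_i\big)^2}{\alpha N}.$$
A variance-reduced method attains this dependence on $\alpha$ under a stronger oracle [4].

## 3 General Nested Composition Problem

We now allow layers of all three types. Subsection 3.1 gives two reductions and the main theorem, Subsection 3.2 states the lower bound, and Subsection 3.3 proves the theorem.

### 3.1 The Reductions and Convergence Guarantee

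From here on, $\tilde\sigma_i$ and $\tilde\sigma_x$ are the numbers in (2.6). We set $\nu=1$ if $k\in\mathfrak N$ and $\nu=0$ otherwise, and keep $G=\tilde\sigma_x+\nu M_{1:}$. The reductions are described in normalized units.

**Smoothing.** Suppose that no outer layer is general non-smooth. Replace each structured layer by

$$f_{ij}^\mu(y):=\max_{\pi\in\Pi_{ij}}\Big\{\pi y-f_{ij}^*(\pi)-\frac{\mu_i}2\|\pi\|^2\Big\},\qquad\mu_i:=\frac DN+\frac{\tilde\sigma_i}{\sqrt N}, \tag{3.1}$$

and run Algorithm 1. Finding the maximizer in (3.1) takes one prox-mapping of $f_{ij}^*$.

**Lifting.** Suppose that some outer layer is general non-smooth. Let $\Lambda$ be the set of all $\lambda$ such that $\lambda_0=1$, every $\|\lambda_i\|\le1$, and entry $j$ of $\lambda_{i-1}$ is non-negative whenever $f_{ij}$ is not affine. Define

$$g_2(a):=\big(f_1(a_1),\ f_2(a_2)-a_1,\ \dots,\ f_k(a_k)-a_{k-1}\big),\qquad g_1(r):=\max_{\lambda\in\Lambda}\lambda r .$$

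Then $g_1(g_2(a))=\max_{\lambda\in\Lambda}\mathcal L(a;\lambda)$.

To choose a domain, put $c_k=x^0$. For $i=k,\dots,2$, let $c_{i-1}$ be the mean of $N$ samples of $f_i(c_i)$. Let $V$ be the set of $a$ with $a_k\in X$ and $\|a_i-c_i\|\le D$ for $i<k$. Consider

$$\min_{a\in V}\ g_1(g_2(a))+u(a_k). \tag{3.2}$$

Projection onto $\Lambda$ is explicit, so the only outer layer of (3.2) is structured. We solve (3.2) by smoothing and return the last block of the output.

**Theorem 2 (main theorem of [14]).** For any composition of smooth, structured and general non-smooth layers, and any $N\ge1$, the procedure above uses $\mathcal O(k^2N)$ oracle calls and at most $N+1$ prox-mappings of $u$. Its output $\bar x\in X$ satisfies the following bounds, in which $\mathcal O$ hides only absolute constants.

a) Use the stepsizes of Theorem 1a). If no outer layer is general non-smooth, then

$$\begin{aligned}\mathbb E[f(\bar x)-f(x^*)]\le\mathcal O\Big\{&\sum_{i\in\mathfrak S}M_{1:i-1}L_i\Big[\frac{M_{i+1:}^2D^2}{N^2}+\frac{\tilde\sigma_i^2}N\Big]+\sum_{i\in\mathfrak P}\sqrt{n_{i-1}}\Big[\frac{M_{1:}D}N+\frac{M_{1:i}\tilde\sigma_i}{\sqrt N}\Big]\\&+\frac{GD+\sum_{i<k}M_{1:i}\tilde\sigma_i}{\sqrt N}\Big\}.\end{aligned} \tag{3.3}$$

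Otherwise,

$$\mathbb E[f(\bar x)-f(x^*)]\le\mathcal O\Big\{\frac{kM_{1:}D}{\sqrt N}\Big(1+\sum_{i=1}^k\frac{\sigma_i^2}{M_i^2}\Big)^{1/2}\Big\}. \tag{3.4}$$

b) If $\alpha>0$ and all outer layers are smooth, use the setting of Theorem 1b). Then

$$\mathbb E[f(\bar x)-f(x^*)]\le\mathcal O\Big\{\Big(1+\frac{\tilde L_o}\alpha\Big)\Big[\sum_{i\in\mathfrak S}\frac{M_{1:i-1}L_iM_{i+1:}^2D^2}{N^2}+\frac1N\Big(S+\mathbf 1_{\{k\in\mathfrak P\}}\sqrt{n_{k-1}}\,M_{1:}D+\frac{G^2}\alpha\Big)\Big]\Big\}. \tag{3.5}$$

The oracle complexity is therefore $\mathcal O(1/\epsilon^2)$ in a) and $\mathcal O(1/\epsilon)$ in b).

Four comments relate this to [14, Theorem 8], where the constants hidden by $\mathcal O$ are not specified.

First, (3.4) contains only terms of the types found there: $M_{1:}D/\sqrt N$, and the worst-case contribution $M_{1:i-1}\sigma_iM_{i+1:}D/\sqrt N$ of each oracle to the aggregate variance terms. It has no smoothness constants and no geometric factor such as the one in (2.6). It does carry a factor $k$, whereas the coefficient of $M_{1:}D/\sqrt N$ in [14] is of order $|\mathfrak N|^2$, which may be smaller or larger. As in [14], we regard $k$ as fixed.

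Second, the factors $\sqrt{n_{i-1}}$ equal one for scalar-valued structured layers. For vector-valued ones, the constant in [14] must also depend on the width. To see this, take $f_1(z)=m^{-1/2}\sum_jz_j$, $f_2(x)=(|x_j|)_{j\le m}$ and $u=0$ on the unit ball, without noise. Start nSSD from $x^0=m^{-1/2}(1,\dots,1)$ and $\pi_2^0=0$. Its stepsizes do not depend on $m$, and $\pi_2$ moves by $\mathcal O(m^{-1/2})$ per iteration. For fixed $N$, its error therefore tends to $1$ as $m\to\infty$, while the stated bound is $\mathcal O(1/N)$.

Third, the strongly convex bound of [14] prints the contribution of a general non-smooth $f_k$ as $M_{1:}D/(\alpha N)$. This does not have the units of an objective value. We read it as the classical one-layer term $M_{1:}^2/(\alpha N)$, which is what (3.5) gives.

Fourth, the reductions use $N$. Running them for $N=1,2,4,\dots$ and keeping the last completed output removes this dependence at the cost of an absolute constant.

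### 3.2 Lower Complexity Bound

Part b) cannot be extended to non-smooth outer layers. Theorems 4 and 6 of [14] prove this for two span-based computation schemes. The following version has the same parameter range and applies to every algorithm. Its proof is in the Appendix.

**Theorem 3.** Let $\epsilon,M>0$, $0\le\alpha\le M^2/(4\epsilon)$ and $\sigma\ge4\epsilon/M$. There are two one-dimensional problems with $f_1(y)=M|y|$, $u(x)=\alpha x^2/2$, and an affine $f_2$ whose sampled values have variance at most $\sigma^2$, with the following property. Any randomized algorithm that makes at most $N$ queries to $f_2$, and has expected error at most $\epsilon$ on both problems, satisfies
$$N\ge\frac{M^2\sigma^2}{32\epsilon^2}.$$

### 3.3 Convergence Proofs

We use one textbook fact [2, Corollary 4.21 and Theorem 5.26]. The conjugate of a proper, closed, $\mu$-strongly convex function is convex and differentiable. Its gradient is the maximizer in the definition of the conjugate, and is $1/\mu$-Lipschitz.

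**Proof of (3.3) and (3.5).** By this fact, each $f_i^\mu$ is a smooth, noise-free layer with $L_i=\sqrt{n_{i-1}}/\mu_i$ and with Jacobians in $\Pi_i$. Affine components remain affine. The smoothed problem therefore satisfies Assumption 1, with the same $M_i$ and the same values in (2.6).

Each component changes by at most $\mu_i/2$, and all layers are $1$-Lipschitz. So $F$ changes uniformly by at most $\frac12\sum_{i\in\mathfrak P}\sqrt{n_{i-1}}\,\mu_i$, and optimality gaps change by at most twice that amount.

Apply Theorem 1 to the smoothed problem. The smoothness constant of a smoothed layer contributes at most

$$\frac{\sqrt{n_{i-1}}}{\mu_i}\Big(\frac{2D^2}{N^2}+\frac{4\tilde\sigma_i^2}N\Big)\le4\sqrt{n_{i-1}}\,\mu_i$$

to the bound in part a), and likewise to $B_N$. This proves (3.3). In the setting of b), only $f_k$ can be structured. Then $\mu_k=D/N$, while $\tilde L_o$ and $S$ are unchanged. This proves (3.5). ∎

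**Proof of (3.4).** Every admissible $\lambda$ belongs to $\Lambda$. Hence Lemma 1b) gives

$$f(a_k)\le g_1(g_2(a))+u(a_k)\qquad\text{for all }a\in V. \tag{3.6}$$

We next bound the optimal value of (3.2). For $i\ge2$, let $\varepsilon_i:=c_{i-1}-f_i(c_i)$, so that $\mathbb E\|\varepsilon_i\|\le\sigma_iD/\sqrt N$. Define $b_k:=x^*$ and $b_{i-1}:=f_i(b_i)+\varepsilon_i$. Then $\|b_{i-1}-c_{i-1}\|\le\|b_i-c_i\|\le D$, so $b\in V$. Moreover,

$$g_1(g_2(b))\le f_1(b_1)+\sum_{i\ge2}\|\varepsilon_i\|\le F(x^*)+2\sum_{i\ge2}\|\varepsilon_i\|.$$

Together with (3.6), this shows that $f(a_k)-f(x^*)$ exceeds the optimality gap of $a$ in (3.2) by at most $2\sum_i\|\varepsilon_i\|$. Put $\sigma^2:=\sum_i\sigma_i^2$. The mean of this excess is at most $2\sqrt k\,\sigma D/\sqrt N$.

Finally, condition on the centers $c_i$. Problem (3.2) satisfies Assumption 1 by the definition of $\Lambda$, and it has the following constants.

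- The diameter of $V$ is at most $D':=2\sqrt kD$.
- The layer $g_1$ is scalar-valued, structured and $\sqrt k$-Lipschitz.
- A subgradient matrix of $g_2$ is a block diagonal matrix minus a shift, so its norm is at most $2$.
- One query to each $f_i$ gives a query to $g_2$, with subgradient variance at most $\sigma^2$ and value variance at most $\sigma^2D^2$.

For this problem, (2.6) gives $\tilde\sigma_x=\sqrt k\,\sigma$ and $\tilde\sigma_1=\sqrt{17}\,\sigma D'$. By (3.3), its expected optimality gap is
$$\mathcal O\big(\sqrt k\,(1+\sigma)D'/\sqrt N\big)=\mathcal O\big(k(1+\sigma)D/\sqrt N\big).$$
This proves (3.4) and completes the proof of Theorem 2. ∎

## 4 Conclusion

The optimal rates for convex NSCO follow from the identity (2.3) and the recursion (2.10). The identity shows that composed tangents are lower models of $F$, converts Lagrangian bounds into objective bounds, and makes the penalty exact. The recursion is the accelerated gradient estimate, summed over the layers. Its dependence on the smoothness constants is mild enough that both kinds of non-smooth layers can be handled by reduction.

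## Reference

[1] V. Abronin, A. Gasnikov and D. Dvinskikh, *Gradient-free methods for stochastic convex optimization with stochastic functional constraints*, arXiv:2609.35946 (2026).

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

[3] Z. Jia, G. Lan and Z. Zhang, *Nearly optimal $L_p$ risk minimization*, arXiv:2407.15368 (2024).

[4] W. Jiang, B. Wang, Y. Wang, L. Zhang and T. Yang, *Optimal algorithms for stochastic multi-level compositional optimization*, arXiv:2202.07530 (2022).

[5] G. Lan, *An optimal method for stochastic composite optimization*, Math. Program., 133 (2012), pp. 365–397.

[6] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[7] H. Ouyang and A. Gray, *Stochastic smoothing for nonsmooth minimizations: accelerating SGD by exploiting structure*, arXiv:1205.4481 (2012).

[8] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, 2008.

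[9] B. Wang and T. Yang, *A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization*, arXiv:2312.02277 (2023).

[10] J.-K. Wang, J. Abernethy and K. Y. Levy, *No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization*, arXiv:2111.11309 (2021).

[11] M. Wang, E. X. Fang and H. Liu, *Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions*, arXiv:1411.3803 (2014).

[12] S. Yang, M. Wang and E. X. Fang, *Multi-level stochastic gradient methods for nested composition optimization*, arXiv:1801.03600 (2018).

[13] S. Yang, W. You, Z. Zhang and E. X. Fang, *Stochastic compositional optimization with compositional constraints*, arXiv:2209.04086 (2022).

[14] Z. Zhang and G. Lan, *Optimal algorithms for convex nested stochastic composite optimization*, arXiv:2011.10076 (2020). Journal version: *Optimal methods for convex nested stochastic composite optimization*, Math. Program. (2025), doi:10.1007/s10107-024-02090-3.

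[15] A. Zoll and B. Grimmer, *A universally optimal primal-dual method for minimizing heterogeneous compositions*, arXiv:2503.07566 (2025).

## 5 Appendix

### 5.1 Variance Bounds

**Proof of Lemma 2.** Write $\|Y\|_{L^2}:=(\mathbb E\|Y\|^2)^{1/2}$ and $a^*:=a(x^*)$. Put
$$m_i:=(1+\sigma_i^2)^{1/2},\qquad P_i:=m_{i+1:}D,\qquad R_i:=2\cdot3^{k-i}P_i .$$
Let $p_i$ denote any sample $\hat\ell_{i+1:}^{\,t}(x^{t-1})$, and $q_i$ any sample $\hat J_{i+1:}^{\,t}\Delta^t$. This includes those formed on the way to a longer composition. We show by downward induction on $i$ that, for all $t$,

$$\|q_i\|_{L^2}\le P_i,\qquad\|p_i-a_i^*\|_{L^2}\le R_i-P_i,\qquad\|y_i^t-a_i^*\|_{L^2}\le R_i .$$

By (2.4), $y_i^t$ is a convex combination of samples $p_i$, plus a non-negative combination of samples $q_i$ of total weight at most one. So the first two bounds imply the third. They hold for $i=k$, since $P_k=R_k-P_k=D$.

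For the induction step, write $p_{i-1}=\ell_i^t(p_i)+\zeta_i$ and $q_{i-1}=J_i^tq_i+\zeta_i'$. The errors $\zeta_i$ and $\zeta_i'$ come from new queries and have conditional mean zero. Since $\|p_i-y_i^t\|_{L^2}\le2R_i-P_i$, we have

$$\|\zeta_i\|_{L^2}\le\sigma_i(D+2R_i-P_i)\le2\sigma_iR_i,\qquad\|\zeta_i'\|_{L^2}\le\sigma_iP_i,\qquad\|\ell_i^t(p_i)-a_{i-1}^*\|_{L^2}\le3R_i-P_i .$$

Orthogonality now gives $\|q_{i-1}\|_{L^2}\le m_iP_i=P_{i-1}$ and
$$\|p_{i-1}-a_{i-1}^*\|_{L^2}\le m_i(3R_i-P_i)=R_{i-1}-P_{i-1}.$$
This completes the induction.

Unrolling the same recursions writes $\delta_i^t$ as a sum of orthogonal terms,
$$\delta_i^t=\sum_{j>i}\Big(J_{i+1:j-1}^t\,\zeta_j+\tfrac{t-1}t\,J_{i+1:j-1}^{t-1}\,\zeta_j'\Big).$$
Therefore
$$\mathbb E\|\delta_i^t\|^2\le\sum_{j>i}\sigma_j^2(4R_j^2+P_j^2)\le17\sum_{j>i}9^{k-j}\sigma_j^2P_j^2 .$$

Similarly, the row vector $\hat J_{1:j}^{\,t}$ has $L^2$ norm at most $m_{1:j}$, and
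$$\delta_x^t=\sum_j\hat J_{1:j-1}^{\,t}\,(\hat J_j^{\,t}-J_j^t)\,J_{j+1:}^t$$
is an orthogonal sum. Hence $\mathbb E\|\delta_x^t\|^2\le\sum_jm_{1:j-1}^2\sigma_j^2=m_{1:}^2-1$.

Undoing the normalization multiplies $\delta_i^t$ by $M_{i+1:}$ and $\delta_x^t$ by $M_{1:}$, which gives (2.6). ∎

### 5.2 Lower Complexity Bound

**Proof of Theorem 3.** Put $r:=4\epsilon/M$, $q:=r^2/\sigma^2\le1$ and $X:=[-r,r]$. The two oracles return the derivative $1$ and the value $x\mp(r/q)\xi$, where $\xi$ is Bernoulli with parameter $q$. Their variance is at most $r^2/q=\sigma^2$. The objectives are
$$f^\pm(x)=M|x\mp r|+\alpha x^2/2 .$$

Each has minimum at most $\alpha r^2/2\le2\epsilon$, while $f^+(x)+f^-(x)\ge2Mr=8\epsilon$. So the two optimality gaps of any single point sum to at least $4\epsilon$.

Run the algorithm on both problems with the same variables $\xi$ and the same internal randomness. With probability at least $1-Nq$, every $\xi$ is zero and the two outputs coincide. Hence $2\epsilon\ge4\epsilon(1-Nq)$, which gives $N\ge1/(2q)=M^2\sigma^2/(32\epsilon^2)$. ∎
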